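# A Short Proof of Stable Set Convexification for the Maximum Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a polyhedral relaxation of the clique polytope that satisfies the nonedge inequalities and the bounds $0\le x_j\le 1$. Balas, Ceria, Cornuéjols and Pataki proved that one round of lift-and-project with a stable set inequality convexifies over every variable of the stable set, and that several rounds convexify over the union of the sets used. We give one short argument for both statements. It follows a set of points that generates the relaxation, and shows that a round just discards some of these points. No theorem on disjunctive programming, Sherali–Adams products or sequential convexification is used. Examples show that neither the nonedge inequalities nor the bounds can simply be omitted.

## 1 Introduction

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, $n\ge1$. A set of pairwise adjacent vertices is a *clique*, and a set of pairwise nonadjacent vertices is *stable*. The incidence vectors of the cliques, which include $0$ and the unit vectors $e_j$, have as convex hull the *clique polytope* $C(G)$. It lies in the polyhedron

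$$FC(G)=\{x\in\mathbb R^n_+ : x_i+x_j\le 1 \text{ for all distinct nonadjacent } i,j\}$$

given by the *nonedge inequalities*. It also satisfies $x(S)\le 1$ for each stable set $S$, where $x(S)=\sum_{i\in S}x_i$.

Balas, Ceria, Cornuéjols and Pataki [3] use this last inequality as a multiplier, to pass from a relaxation $K$ of $C(G)$ to a tighter one $R_S(K)$. Write $R_{S_1,\dots,S_t}(K)$ for the outcome of successive rounds with stable sets $S_1,\dots,S_t$. Their main structural result is

$$R_{S_1,\dots,S_t}(K)=\operatorname{conv}\{x\in K: x_j\in\{0,1\}\text{ for all } j\in S_1\cup\dots\cup S_t\}. \tag{1}$$

This is Theorem 2.6 of [3] for $t=1$, and Theorem 2.7 with Corollary 2.8 in general. The proof there takes the nonedge inequalities to be among the constraints of $K$. It also relies on results of Balas, Ceria and Cornuéjols [2] and of Sherali and Adams [8], which presuppose the bounds $0\le x_j\le 1$. We prove (1) from the definitions, and only need these inequalities to be valid for $K$.

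The idea is to prove the one-round statement for an *arbitrary* set $X$ with $\operatorname{conv}(X)=K$. This takes hardly more work than the case $X=K$. The conclusion then has the same form as the hypothesis, so later rounds need no new argument.

Section 2 contains the procedure and the whole proof for relaxations in the unit cube.

Section 3 removes the bounds on the variables outside the stable sets, and shows why some assumptions on $K$ are needed.

Section 4 compares the argument with earlier ones. The semidefinite cuts of [3] are a separate topic and are not treated here.

## 2 Tightening with stable set inequalities

### 2.1 The procedure

The following is Procedure 2 of [3]. The use of general valid inequalities as multipliers goes back to Lovász and Schrijver [7]. Let $K=\{x\in\mathbb R^n:Ax\ge b\}$ and $S\subseteq V$. Here and below, the sets used in the procedure are nonempty.

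**Procedure**

1. *Form the inequalities $x_i(Ax-b)\ge0$ for $i\in S$, and $(1-x(S))(Ax-b)\ge 0$.*

2. *For $i\in S$, replace the vector $x_ix$ by a vector $y^i$ of new variables. Require $y^i_i=x_i$ and $y^i_j=y^j_i$ for $i,j\in S$.*

3. *Let $R_S(K)$ be the set of all $x$ that extend to a solution of this linear system.*

Put $\lambda_i=x_i$ for $i\in S$, $\lambda_0=1-x(S)$ and $y^0=x-\sum_{i\in S}y^i$. The pairs $(\lambda_h,y^h)$, $h\in S\cup\{0\}$, then add up to $(1,x)$. Apart from the symmetry equations $y^i_j=y^j_i$, the system reads

$$Ay^h\ge\lambda_h b\quad (h\in S\cup\{0\}),\qquad\qquad y^j_j=\lambda_j=x_j\quad(j\in S). \tag{2}$$

As a projection of a polyhedron, $R_S(K)$ is a polyhedron. The next round may start from any linear system describing it.

### 2.2 The convexification theorem

Define

$$D_S=\{v\in\mathbb R^n: v_j\in\{0,1\}\text{ for all }j\in S,\ v(S)\le1\}.$$

**Theorem 2.1** *Let $K=\{x:Ax\ge b\}\subseteq[0,1]^n$ have at least two points, and let $X$ be any set with $\operatorname{conv}(X)=K$. Then*

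$$R_S(K)=\operatorname{conv}(X\cap D_S).$$

**Proof:** For $x\in X\cap D_S$, the multipliers in Step 1 are nonnegative and $x_i^2=x_i$ for $i\in S$, so $y^i=x_ix$ solves the system. Since $R_S(K)$ is convex, it contains $\operatorname{conv}(X\cap D_S)$.

Conversely, take a solution of (2). Each pair $(\lambda_h,y^h)$ is a nonnegative combination of vectors $(1,v)$ with $v\in X$. Indeed, if $\lambda_h>0$, then $y^h/\lambda_h\in K=\operatorname{conv}(X)$. If $\lambda_h\le0$, then $A(y^h-\lambda_hv)\ge0$ for every $v\in K$, so $y^h=\lambda_hv$ because $K$ is bounded. Two different choices of $v$ show that the pair is zero.

Adding these combinations, without merging repeated points, writes $x$ as a convex combination $\sum_r\mu_rv^r$ with $\mu_r>0$ and $v^r\in X$. Let $I_h$ index the terms that come from the pair $(\lambda_h,y^h)$. For $j\in S$,

$$\sum_{r\in I_j}\mu_r(1-v^r_j)=\lambda_j-y^j_j=0,\qquad\quad \sum_{r\notin I_j}\mu_rv^r_j=x_j-y^j_j=0. \tag{3}$$

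All summands are nonnegative, so $v^r_j$ is $1$ for $r\in I_j$ and $0$ otherwise. As the sets $I_j$ are disjoint, every $v^r$ lies in $D_S$. □

The result of [3] follows at once.

**Theorem 2.2** *Let $K$ be a polytope with $C(G)\subseteq K\subseteq[0,1]^n$, and let $S_1,\dots,S_t$ be stable sets, possibly overlapping. Then*

$$R_{S_1,\dots,S_t}(K)=\operatorname{conv}(K\cap D_{S_1}\cap\dots\cap D_{S_t}). \tag{4}$$

*If also $K\subseteq FC(G)$, then (1) holds.*

**Proof:** Apply Theorem 2.1 with $X=K$, then with $X=K\cap D_{S_1}$, and so on. Each of these sets contains the two points $0$ and $e_1$. This gives (4). A point of $FC(G)$ cannot have two coordinates equal to $1$ in a stable set. So for $K\subseteq FC(G)$ the conditions $v(S_i)\le1$ in (4) are redundant, and (4) is (1). □

**Corollary 2.3** *Let $K\subseteq[0,1]^n$ be a polytope with $\operatorname{conv}(K\cap\{0,1\}^n)=C(G)$. If the stable sets $S_1,\dots,S_t$ cover $V$, then $R_{S_1,\dots,S_t}(K)=C(G)$.*

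**Proof:** The intersection in (4) lies in $K\cap\{0,1\}^n$ and contains the incidence vector of every clique. □

Theorem 2.1 also shows that $R_S(K)$ does not depend on the system chosen for $K$. The second half of its proof never uses the symmetry equations, so deleting them leaves $R_S(K)$ unchanged.

## 3 The assumptions on the relaxation

### 3.1 Unbounded relaxations

If a vertex of $G$ is adjacent to all others, $FC(G)$ puts no upper bound on its variable. The following statement covers such relaxations.

**Proposition 3.1** *For a polyhedron $K\supseteq C(G)$, the hypothesis $K\subseteq[0,1]^n$ can be weakened. It is enough that $0\le x_j\le1$ hold on $K$ for $j\in S$ in Theorem 2.1, and for $j\in S_1\cup\dots\cup S_t$ in Theorem 2.2.*

**Proof:** In Theorem 2.1, the other bounds served only to dispose of pairs with $\lambda_h\le0$. For such a pair and any $v\in K$, the vector $d=y^h-\lambda_hv$ satisfies $Ad\ge0$. Thus $v+sd\in K$ for all $s\ge0$, which forces $d_j=0$ for $j\in S$. Taking $v=0$ and then $v=e_j$ gives $y^h_j=0$ for $j\in S$, and $\lambda_h=0$.

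Choose $g$ with $\lambda_g>0$, which is possible since the $\lambda$'s sum to $1$. Replace $y^g$ by $y^g+y^h$ and $y^h$ by $0$. This preserves (2) and the sum of the pairs. Once every pair with $\lambda_h\le 0$ has been made zero, the proof of Theorem 2.1 continues as before.

The resulting polyhedron lies in $K$ and, for stable $S$, contains $C(G)$. It therefore inherits the hypotheses, and the proof of Theorem 2.2 applies too. □

### 3.2 Two examples

Section 2 of [3] opens by asking only that $\operatorname{conv}(K\cap\{0,1\}^n)=C(G)$. This condition alone does not imply (1), which is why we have made explicit the further assumptions used in the proof there.

*The nonedge inequalities.* Let $G$ have vertices $1,2,3$ and edges $(1,3)$, $(2,3)$. Put $S=\{1,2\}$, $p=(1,1,\tfrac12)$ and $K=\operatorname{conv}(C(G)\cup\{p\})$. Since 0–1 points are extreme in the cube, $K$ has the same 0–1 points as $C(G)$. The point $p$ belongs to the right-hand side of (1). But $p(S)=2$, so $p\notin R_S(K)$ by Theorem 2.1. For such relaxations, (4) is the correct formula.

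*The bounds.* Let $n=1$ and $S=\{1\}$, and let $K$ be given by the single inequality $x_1\ge0$, or by the single inequality $x_1\le 1$. In either case the procedure returns $K$, whereas the right-hand side of (1) is $[0,1]$.

## 4 Comparison of the proofs

The proof in [3] identifies the linearized system with the one obtained from all $2^{|S|}$ Sherali–Adams products on $S$. It then uses the equivalence of that system with $|S|$ single-variable rounds [2, 8], and the convexification theorem for those rounds [2]. The latter theorem is used again to pass from one stable set to several. None of these results is needed above.

The shortest alternative that we know how to assemble from the literature has two stages.

1. *One round.* Show that $y^i_j=0$ for distinct $i,j\in S$, and match the system with Balas's formulation [1] for the convex hull of a union of $|S|+1$ faces of $K$. One can avoid quoting [1] by checking directly that each point $y^h/\lambda_h$ lies in the appropriate face. Lovász and Schrijver [7] argue in this way for a single variable. Hof and Walter [6, Theorem 9] do so for a related lifting when the equation $x(S)=1$ holds on $K$. Multipliers of the form $1-x(S)$ are treated more generally by Sherali, Adams and Driscoll [9].

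2. *Several rounds.* Prove that $\operatorname{conv}(X)\cap F=\operatorname{conv}(X\cap F)$ whenever $F$ is a face of a convex set containing $X$. Apply this to each face of the next disjunction, and collapse the nested convex hulls. This is Balas's sequential convexification argument [1]. See [4, Chapter 5] for a textbook account, and Cornuéjols and Patil [5, Section 2.2] for a recent use of the same property of faces.

Our proof borrows the rescaling $y^h/\lambda_h$ from the first stage. It also uses the elementary principle behind the second, that an average attains a bound only if all its terms do. The difference is that we expand into points of $X$ *before* locating anything in a face. The two sums in (3) then do the work of both stages. There is no preliminary proof that $y^i_j=0$, no disjunctive formulation to match, no face lemma and no nested convex hull.

For a single round, the saving over direct rescaling is small. For the full statement (1), the entire second stage disappears. Theorem 2.1 could itself be deduced from the earlier results, so the contribution claimed here is its direct proof and its use as the only step towards (1).
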